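\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\SP}{\mathcal{S}}
\newcommand{\MX}{M_{\mathcal{X}}}
\newcommand{\da}{{\downarrow}}

\begin{document}
\title[Strategy-proof social choice with arbitrary range]{Strategy-proof social choice with arbitrary range for strict single-peaked preferences in finite median semilattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all strategy-proof social choice functions on the domain of single-peaked linear orders over a finite median join-semilattice, and on its doubly rich subdomains. A function may use entire preferences, its range may be any nonempty set, and peaks may lie outside that range. Every such function applies a monotonically independent aggregation rule to the agents' best elements of the range. Two further conditions are necessary and sufficient: each gap of the range of a special kind, called a bridge, is settled by one binary vote, and all the other gaps have one common dictator. The Savaglio--Vannucci characterization of aggregation rules is the case without gaps. We deduce which ranges admit an anonymous rule and which force a dictatorship, with applications to grids and to the aggregation of total preorders.

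\textit{JEL Classification:} D71
\end{abstract}

\maketitle

\section{Introduction}

A social choice function selects an outcome at each profile of preferences, and it is \emph{strategy-proof} if no agent ever gains by misreporting. With unrestricted strict preferences and a finite range of at least three outcomes, only dictatorships qualify (Gibbard (1973), Satterthwaite (1975)). Many more functions do when preferences are \emph{single-peaked} on an outcome space that has medians. Chains, trees, grids, Boolean cubes and the set of total preorders of a finite set are spaces of this kind, and all are instances of \emph{median join-semilattices}.

Savaglio, Vannucci (2022, Theorem 1) consider \emph{aggregation rules} on a finite median join-semilattice, that is, functions of the agents' peaks alone. They prove that such a rule is strategy-proof exactly when it is \emph{monotonically independent}: for each meet-irreducible element $m$, a monotonic vote decides whether the outcome lies below $m$. Nehring, Puppe (2007) allow a function to read entire preferences, but require it to be onto, so that every peak is attainable.

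Neither result covers a society that excludes some outcomes while its members may still like those outcomes best. The peak of an agent then need not reveal her favourite attainable outcome, and even a dictatorship may fail to be an aggregation rule. Three questions arise:
\begin{itemize}
\item How much of a preference can a strategy-proof function use?
\item Which strategy-proof functions have a prescribed range $Z$?
\item For which $Z$ can the agents be treated equally?
\end{itemize}
Answers are known for the line (Barber\`a, Jackson (1994)) and for the Boolean cube (Barber\`a, Mass\'o, Neme (2005)). We give them for every finite median join-semilattice. Preferences are single-peaked linear orders, and the domain consists of all of them or, more generally, is \emph{doubly rich} (Definition 2). Under these assumptions we prove the following.

\begin{description}
\item[$(i)$] (Theorem 1) The strategy-proof functions with range $Z$ are in one-to-one correspondence with an explicit class of families of winning coalitions. The failure of $Z$ to be convex is recorded by subsets called \emph{gaps}. A \emph{bridge} is a two-point gap that separates $Z$ into two parts, and it must be settled by a single binary vote. All the remaining gaps, however far apart, must be controlled by \emph{one and the same agent}. Beyond monotonic independence and unanimity on $Z$, nothing else is required. In particular, the outcome then lies in $Z$ automatically.

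\item[$(ii)$] (Theorem 2) Whatever its range, a strategy-proof function depends only on the agents' best elements of that range. This fact and a less explicit characterization hold in \emph{every} finite join-semilattice, median or not, with betweenness defined through the meet-irreducibles.

\item[$(iii)$] (Corollary 2) With at least two agents, a subset of a median join-semilattice is the range of an anonymous strategy-proof function exactly when it is nonempty and all its gaps are bridges. For an odd number of agents, majority voting then works. The ranges that force a dictatorship are also characterized.
\end{description}

The theorem of Savaglio and Vannucci corresponds to convex ranges (Corollary 1). For other ranges, unattainable peaks matter a great deal: deleting one corner of a $3\times3$ grid already rules out anonymity (Example 1).

Section 2 sets up the model and Section 3 states the results. Section 4 treats grids and total preorders, and Section 5 discusses the limits of the analysis. The two theorems are proved in Appendix A, the geometric facts they use are proved in Appendix B, and Appendix C compares them with earlier work.

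\section{Notation, definitions and preliminaries}

The set of agents is $N=\{1,\dots,n\}$, with $n\geq2$. The outcomes form a finite join-semilattice $\mathcal X=(X,\leqslant)$, and $\MX$ is its set of meet-irreducible elements, the top element excluded. Thus $x=\bigwedge\{m\in\MX:x\leqslant m\}$ for all $x\in X$.

A \textbf{halfspace} is a set $\da m=\{x:x\leqslant m\}$ with $m\in\MX$, or the complement of such a set. We write $H^c=X\setminus H$. Any two distinct outcomes are separated by a halfspace. A halfspace $H$ \textbf{splits} $Y\subseteq X$ if both $H$ and $H^c$ meet $Y$, and $\Hs_Y$ denotes the set of halfspaces that split $Y$.

The \textbf{interval} $I(x,y)$ is the intersection of all halfspaces containing $x$ and $y$. Equivalently, $z\in I(x,y)$ if and only if each halfspace containing $z$ contains $x$ or $y$. A set is \textbf{convex} if it includes the interval between any two of its points. We write $z\leqslant_xy$ for $z\in I(x,y)$.

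\begin{definition}
$\mathcal X$ is \textbf{median} if each set $\{x:u\leqslant x\}$ is a distributive lattice, and any three elements that pairwise have a lower bound have a common lower bound. In that case $\mu(x,y,z)=(x\vee y)\wedge(y\vee z)\wedge(x\vee z)$ always exists.
\end{definition}

The next facts are standard. All Claims are proved in Appendix B.

\begin{claim}
In any finite join-semilattice:
\begin{itemize}
\item[(I1)] $\leqslant_x$ is a partial order with least element $x$;
\item[(I2)] if $u\in I(x,y)$ and $v\in I(u,y)$, then $u\in I(x,v)$.
\end{itemize}
If $\mathcal X$ is median, then also:
\begin{itemize}
\item[(M1)] a halfspace contains $\mu(x,y,z)$ if and only if it contains at least two of the three arguments;
\item[(M2)] pairwise intersecting halfspaces have a common point.
\end{itemize}
\end{claim}

By (M1), in the median case $I(x,y)=\{z:\mu(x,y,z)=z\}$, which is the interval used by Savaglio, Vannucci (2022).

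Preferences are linear orders $P$ on $X$, and $xPy$ means that $x$ is strictly better than $y$. The best element of a nonempty set $Z$ is $t_Z(P)$, and $t_X(P)$ is the \textbf{peak}. A set is \textbf{initial} for $P$ if all its elements are better than all the other outcomes.

\begin{definition}
A linear order $P$ with peak $p$ is \textbf{single-peaked} if $zPy$ whenever $z\in I(p,y)\setminus\{y\}$. The set of such orders is $\SP$. A domain $D\subseteq\SP$ is \textbf{rich} if for all $x,y\in X$ some $P\in D$ with peak $x$ has $I(x,y)$ as an initial set. It is \textbf{doubly rich} if for all $x,y,z\in X$ some $P\in D$ with peak $x$ has both $I(x,y)$ and $I(x,y)\cup I(x,z)$ as initial sets.
\end{definition}

In the median case $\SP$ consists of the linear orders that Savaglio and Vannucci call locally unimodal, and richness is their condition. The members of $\SP$ with peak $x$ are the linear extensions of $\leqslant_x$, smaller elements being better. Any chain of down-sets of $\leqslant_x$ is initial for some linear extension, so \emph{$\SP$ itself is doubly rich}.

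\begin{definition}
A \textbf{social choice function} is a map $f:D^N\to X$. It is \textbf{strategy-proof} if $f(Q,P_{-i})\,P_i\,f(P_N)$ holds for no $P_N\in D^N$, $i\in N$ and $Q\in D$. It is \textbf{anonymous} if it is invariant under permutations of the agents. It is \textbf{dictatorial} if, with $Z$ its range, there is an agent $d$ such that $f(P_N)=t_Z(P_d)$ at all profiles.
\end{definition}

Put $t_Z(P_N)=(t_Z(P_i))_{i\in N}$, and $N_H(x_N)=\{i:x_i\in H\}$ for $x_N\in X^N$.

\begin{definition}
An \textbf{aggregation rule} is a map $g:X^N\to X$. It is \textbf{monotonically $\MX$-independent} if, for every halfspace $H$, the conditions $g(x_N)\in H$ and $N_H(x_N)\subseteq N_H(y_N)$ imply $g(y_N)\in H$.
\end{definition}

By contraposition it suffices to ask this of the halfspaces $\da m$, which is the usual formulation.

We now describe how a nonempty set $Z\subseteq X$ looks from a peak $p\in X$. The set of points of $Z$ \textbf{visible} from $p$ is
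\[
V(p)=\{a\in Z: I(p,a)\cap Z=\{a\}\}.
\]
These are the $\leqslant_p$-minimal points of $Z$. On a rich domain they are exactly the possible values of $t_Z(P)$ when $P$ has peak $p$.

\begin{definition}
A \textbf{gap} of $Z$ is a set $V(p)$ with at least two elements. A \textbf{bridge} is a two-element gap $\{a,b\}$ for which $Z$ can be partitioned into sets $Z_a\ni a$ and $Z_b\ni b$ so that
\[
\{a,b\}\subseteq I(r,s)\qquad\text{for all }r\in Z_a,\ s\in Z_b.
\]
The \textbf{knot} $K$ of $Z$ is the union of the gaps that are not bridges.
\end{definition}

In a chain, for instance, each gap consists of two consecutive points of $Z$ and is a bridge.

\begin{claim}
In any finite join-semilattice:
\begin{itemize}
\item[(V1)] $I(p,z)$ meets $V(p)$ for every $z\in Z$; hence a halfspace that contains $p$ and meets $Z$ meets $V(p)$;
\item[(V2)] if $H\in\Hs_Z$ meets $V(p)$ and $p\notin H$, then $H$ splits $V(p)$;
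\item[(V3)] for distinct $a,b\in V(p)$, some halfspace contains $a$ but neither $b$ nor $p$;
\item[(V4)] if $\{a,b\}$ is a bridge and a halfspace $H$ contains $a$ but not $b$, then $H\cap Z=Z_a$.
\end{itemize}
\end{claim}

\begin{claim}
Let $\mathcal X$ be median.
\begin{itemize}
\item[(G1)] $Z$ is convex if and only if it has no gap.
\item[(G2)] If $\emptyset\ne K\subseteq G\in\Hs_Z$, then $H\subseteq G$ for some $H\in\Hs_K$.
\end{itemize}
\end{claim}

A \textbf{committee} is a family of subsets of $N$ that is closed under supersets and contains $N$ but not $\emptyset$. Agent $i$ is \textbf{essential} in it if it contains $S\cup\{i\}$ but not $S$, for some $S$. Every committee has an essential agent. If $d$ is the only one, the committee is $\Delta_d=\{S\subseteq N:d\in S\}$.

\begin{definition}
A \textbf{committee structure} on $Z$ is a family $F=(F_H)_{H\in\Hs_Z}$ of committees such that $S\in F_H$ if and only if $N\setminus S\notin F_{H^c}$. It \textbf{represents} a map $g:Z^N\to Z$ if
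\[
g(x_N)\in H\iff N_H(x_N)\in F_H\qquad(x_N\in Z^N,\ H\in\Hs_Z).
\]
It is \textbf{admissible} if:
\begin{itemize}
\item[(A1)] $F_H\subseteq F_G$ whenever $H\subseteq G$;
\item[(A2)] for each bridge $\{a,b\}$, all halfspaces containing $a$ but not $b$ have the same committee;
\item[(A3)] there is an agent $d$ with $F_H=\Delta_d$ for all $H\in\Hs_K$.
\end{itemize}
\end{definition}

Note that $F_H$ and $F_{H^c}$ have the same essential agents. We extend $F$ to all halfspaces by setting $F_H=\mathcal P(N)$ if $Z\subseteq H$, and $F_H=\emptyset$ if $Z\cap H=\emptyset$. If $\mathcal X$ is median and (A1) holds, then
\[
g_F(x_N)=\bigwedge\{m\in\MX:N_{\da m}(x_N)\in F_{\da m}\}
\]
exists for every $x_N\in X^N$ (Lemma 3 in Appendix A).

\section{Main results}

The following theorem lists all strategy-proof social choice functions, range by range.

\begin{theorem}
Let $\mathcal X$ be a finite median join-semilattice, $D\subseteq\SP$ a doubly rich domain, $Z\subseteq X$ a nonempty set with knot $K$, and $f:D^N\to X$. These three conditions are equivalent:

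$(i)$ $f$ is strategy-proof and its range is $Z$;

$(ii)$ $f=g\circ t_Z$ for a monotonically $\MX$-independent aggregation rule $g$ such that
\begin{itemize}
\item[(a)] $g(z,\dots,z)=z$ for all $z\in Z$,
\item[(b)] $g(B^N)\subseteq B$ for every bridge $B$,
\item[(c)] for some agent $d$, $g(x_N)=x_d$ for all $x_N\in K^N$;
\end{itemize}

$(iii)$ $f=g_F\circ t_Z$ for an admissible committee structure $F$ on $Z$.

When they hold, $F$ is unique, and $f(P_N)=t_Z(P_d)$ whenever $t_Z(P_d)\in K$, regardless of what the other agents report.
\end{theorem}

The proof passes through a second characterization, which needs no medians.

\begin{theorem}
Let $\mathcal X$ be any finite join-semilattice, $D\subseteq\SP$ doubly rich, and $Z\subseteq X$ nonempty. A map $f:D^N\to X$ is strategy-proof with range $Z$ if and only if $f=g\circ t_Z$, where $g:Z^N\to Z$ is represented by a committee structure $F$ with the following property:
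\begin{itemize}
\item[(W)] if $p\in X$, $a\in V(p)$, $H,G\in\Hs_Z$, $a\in H\cap G$, $p\notin H$, and $H$ splits $Z\setminus G$, then $\{i\}\in F_G$ for every agent $i$ who is essential in $F_H$.
\end{itemize}
\end{theorem}

In the three corollaries, $\mathcal X$ is median and $D\subseteq\SP$ is doubly rich. The first identifies the functions that come from aggregation rules.

\begin{corollary}
A strategy-proof $f:D^N\to X$ depends only on the agents' peaks if and only if its range $Z$ is convex. In that case $f=g_F\circ t_X$.
\end{corollary}

\begin{proof}
We have $f(P,\dots,P)=t_Z(P)$. If this depends only on the peak, then every $V(p)$ is a singleton, and $Z$ is convex by (G1). Conversely, let $Z$ be convex and let $P$ have peak $p$. Then $V(p)=\{t_Z(P)\}$, so by (V1) the points $p$ and $t_Z(P)$ lie in the same members of $\Hs_Z$. Hence $g_F\circ t_Z=g_F\circ t_X$.
\end{proof}

In particular, an aggregation rule that is strategy-proof on $\SP$ is monotonically $\MX$-independent. That property directly gives $g(x_N)\in I(x_i,g(y_i,x_{-i}))$, which excludes manipulation under any locally unimodal preorder. This recovers Theorem 1 of Savaglio, Vannucci (2022).

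\begin{corollary}
Let $Z\subseteq X$ be nonempty, with knot $K$.

$(i)$ Some anonymous strategy-proof function on $D^N$ has range $Z$ if and only if $K=\emptyset$. If $K=\emptyset$ and $n$ is odd, one is obtained by taking every $F_H$, $H\in\Hs_Z$, to be simple majority.

$(ii)$ All strategy-proof functions on $D^N$ with range $Z$ are dictatorial if and only if $\Hs_K=\Hs_Z$.
\end{corollary}

\begin{proof}
Let $K'=K$ if $K\neq\emptyset$, and otherwise let $K'$ be a singleton in $Z$. For $H\in\Hs_Z$, let $F_H$ be $\{N\}$, $\Delta_1$ or $\mathcal P(N)\setminus\{\emptyset\}$ according as $H$ misses, splits or includes $K'$. This committee structure satisfies (A1) and (A3). It satisfies (A2) by (V4), because $F_H$ depends only on $H\cap Z$.

$(i)$ If $K=\emptyset$, this structure treats the agents symmetrically. So does the majority structure for odd $n$, which is then also admissible. If $K\ne\emptyset$, then $|K|\geq2$ and condition (c) contradicts anonymity.

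$(ii)$ By uniqueness of $F$, agent $d$ is a dictator exactly when $F_H=\Delta_d$ for all $H\in\Hs_Z$. If $\Hs_K=\Hs_Z$, this is (A3). Otherwise the structure above has $F_H=\{N\}$ for some $H$.
\end{proof}

Ties between outcomes that single-peakedness leaves unranked can be allowed. Let $\SP^*$ be the set of total preorders $\succcurlyeq$ for which there is $p$ such that $z\succ y$ whenever $z\in I(p,y)\setminus\{y\}$. Strategy-proofness again means that no misreport gives a strictly better outcome.

\begin{corollary}
If $f:(\SP^*)^N\to X$ is strategy-proof with range $Z$, there is a unique admissible $F$ on $Z$ such that each value $f(\succcurlyeq_N)$ equals $g_F(x_N)$ for some choice of $\succcurlyeq_i$-best elements $x_i$ of $Z$. Every admissible $F$ arises in this way.
\end{corollary}

\begin{proof}
Every linear refinement of a member of $\SP^*$ is in $\SP$. Let $z=f(\succcurlyeq_N)$, and replace $\succcurlyeq_i$ by a refinement $P_i$ that puts $z$ first in its indifference class. The new outcome is not strictly better than $z$ for $\succcurlyeq_i$, and not worse than $z$ for $P_i$, so it is $z$. Doing this for each agent gives $f(P_N)=z$. Thus the restriction of $f$ to $\SP^N$ has range $Z$, and Theorem 1 yields the first assertion with $x_N=t_Z(P_N)$. For the second, refine each report by a fixed linear order on $X$ and apply $g_F\circ t_Z$.
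\end{proof}

\begin{example}[A missing corner]
Let $X=\{0,1,2\}^2$ with the product order, and $Z=X\setminus\{(2,2)\}$. The set $Z$ is closed under $\mu$, so for odd $n$ coordinatewise majority would be strategy-proof if all peaks were in $Z$. The only gap is $\{(1,2),(2,1)\}$. The halfspaces $\{x_1\leq1\}$ and $\{x_2=2\}$ both contain its first point and not its second, and they have different traces on $Z$. By (V4) the gap is not a bridge. Hence no anonymous strategy-proof function on $\SP^N$ has range $Z$. Non-dictatorial ones exist, since $\{x_1=0\}\in\Hs_Z\setminus\Hs_K$.
\end{example}

\begin{example}[Richness alone is not enough]
In the same grid let $a=(0,0)$, $b=(1,1)$, $c=(2,2)$ and $Z=\{a,b,c\}$. Since $V((2,0))=Z$, all six rankings of $Z$ occur in $\SP$. Obtain $D$ from $\SP$ by deleting the orders with $cPaPb$.

This domain is rich. Given $x$ and $y$, rank outcomes by increasing values of $5\delta(z,I(x,y))+\delta(z,x)$, where $\delta$ is the $\ell_1$ distance, and break ties in favour of $b$. The resulting order is single-peaked with peak $x$, and $I(x,y)$ is initial. The criterion extends to a convex function on the plane, so $b$ is not last in $Z$.

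Let $f$ choose the first entry of the list $a,c,b$ that every agent ranks at least as high as $b$. Every $P\in D$ orders the points of $Z$ that it ranks at least as high as $b$ in accordance with this list. A truthful agent therefore gets her best point among those that all the others rank at least as high as $b$, and no report gives an outcome outside that set. So $f$ is strategy-proof, with range $Z$. However, if the others report the ranking $c,b,a$, then agent 1 gets $c$ by reporting $a,c,b$ and gets $b$ by reporting $a,b,c$. Thus both theorems fail for merely rich domains.
\end{example}

\section{Applications to multidimensional voting and preference aggregation}

Throughout this section, $D\subseteq\SP$ is doubly rich.\medskip

\textbf{Grids.} A finite product of finite chains is a median join-semilattice. Its halfspaces are given by one inequality in one coordinate, and its nonempty convex sets are the \emph{boxes}, that is, products of order intervals. Here $\SP$ is the multidimensional single-peaked domain of Barber\`a, Gul, Stacchetti (1993).

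\begin{proposition}
A nonempty subset $Z$ of a finite product of finite chains is the range of an anonymous strategy-proof function on $D^N$ if and only if it is a box, lies on a line parallel to a coordinate axis, or has two elements.
\end{proposition}

\begin{proof}
We use Corollary 2$(i)$. A box has no gap. On a line parallel to an axis, every gap is a pair of consecutive points of $Z$, hence a bridge. If $|Z|=2$, the only possible gap is $Z$, and it is a bridge.

Conversely, suppose that $K=\emptyset$, $|Z|\geq3$ and $Z$ is not a box. By (G1) there is a bridge $\{a,b\}$. Let $H$ be any halfspace splitting $\{a,b\}$, and $L$ any member of $\Hs_Z$ missing both $a$ and $b$. We show that $H$ does not split $L$. By the definition of a bridge, $L$ meets only one of $Z_a,Z_b$. After renaming and possibly complementing $H$, we have $L\cap Z\subseteq Z_a=H\cap Z$. If $q\in L\setminus H$, then (V1) gives $c\in V(q)\cap L\subseteq H$ and $e\in V(q)\setminus H$. So $V(q)=\{c,e\}$ is a bridge with $Z_c=H\cap Z$. Then $c\in I(a,b)\subseteq L^c$, a contradiction.

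Halfspaces in different coordinates split each other, so every such $H$ and every such $L$ belong to the same coordinate. At least one $L$ exists: take a third point $r$, say in $Z_a$, and a halfspace containing $r$ but not $a$; by (V4) it also misses $b$. Each member of $\Hs_Z$ is such an $H$, such an $L$, or the complement of such an $L$. Hence only one coordinate varies on $Z$.
\end{proof}

\textbf{Total preorders.} Let $A$ be a finite set with $|A|\geq3$, and let $X=\mathcal R_A$ be its set of total preorders, ordered by inclusion. This is a median join-semilattice (Janowitz (1984); Savaglio, Vannucci (2022, Example 1)). Its meet-irreducibles are the pairwise incomparable preorders $m_B$, $\emptyset\neq B\subsetneq A$, with upper indifference class $B$ and lower class $A\setminus B$. Agents now have preferences over social rankings. A designer might wish to permit all strict rankings while forbidding some patterns of social indifference. The next result shows that forbidding even one gives an agent a veto.

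\begin{proposition}
Let $f:D^N\to\mathcal R_A$ be strategy-proof. If its range $Z$ contains all linear orders on $A$ and $Z\ne\mathcal R_A$, then $f$ is not anonymous, and there is an agent $d$ such that
\[
t_Z(P_d)\subseteq f(P_N)\qquad\text{for all }P_N\in D^N.
\]
Thus every strict social preference is shared by the best attainable ranking of agent $d$.
\end{proposition}

\begin{proof}
A linear order lies in $\da m_B$ exactly when it puts $B$ above $A\setminus B$. These orders form a positive fraction, at most $1/3$, of all linear orders, and $B$ is the set of their top elements. Therefore every halfspace splits $Z$, and distinct halfspaces have distinct traces on $Z$.

Take $p\notin Z$. If $V(p)=\{a\}$, then by (V1) every halfspace containing $p$ contains $a$, which is impossible. So $V(p)$ is a gap. If it were a bridge $\{a,b\}$, then (V3) would give two halfspaces containing $a$ but not $b$, only one of which contains $p$. By (V4) they would have the same trace. Hence $K\ne\emptyset$, and $f$ is not anonymous.

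Let $F$ and $d$ be as in Theorem 1, and let $H=\da m$. If $K\subseteq H$, then by (G2) $H$ properly includes another halfspace. That halfspace misses the top element, so it is $\da m'$ with $m'<m$, which is impossible. Thus there is $a\in K\setminus H$. Agent $d$ obtains $a$ even when all the others have peaks in $Z\cap H$, so $\{d\}\in F_{H^c}$. Consequently $f(P_N)\leqslant m$ implies $t_Z(P_d)\leqslant m$. This holds for every $m\in\MX$, and the inclusion follows.
\end{proof}

The veto cannot in general be strengthened to a dictatorship. For $A=\{x,y,z\}$ and $Z=\mathcal R_A\setminus\{m_{\{x\}}\}$, the knot consists of universal indifference and the two linear orders headed by $x$. It misses $\da m_{\{y\}}$, so Corollary 2$(ii)$ provides a non-dictatorial function.

\section{Concluding remarks}

For strict single-peaked preferences on a finite median join-semilattice, the cost of restricting the range can be read from the sets $V(p)$. Bridges are compatible with majority voting, whereas a single gap of any other kind creates a privileged agent. In particular, for odd $n$ no range supports an anonymous strategy-proof function without also supporting majority voting.

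The results have some limits. Example 2 shows that more than richness is needed, but we do not claim that double richness is the weakest sufficient condition. Corollary 3 determines a function only up to the resolution of ties, and does not say which resolutions are strategy-proof. Functions that read more than peaks on domains with incomparabilities, or with indifference along an interval from the peak, are not classified here. Neither are functions on infinite outcome spaces.

\section{Appendix A}

In Lemmas 1 and 2 and in the proof of Theorem 2, $\mathcal X$ is any finite join-semilattice and $D\subseteq\SP$ is doubly rich.

\begin{lemma}
Let $f$ be strategy-proof with range $Z$, and let $\emptyset\ne Y\subseteq Z$. If each $P_i$ ranks all of $Y$ above all of $Z\setminus Y$, then $f(P_N)\in Y$. In particular, $f(P,\dots,P)=t_Z(P)$.
\end{lemma}

\begin{proof}
Start at a profile $Q_N$ with outcome in $Y$, and replace the $Q_i$ by the $P_i$ one at a time. If the outcome left $Y$ at step $i$, then agent $i$ with preference $P_i$ would gain by reporting $Q_i$.
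\end{proof}

\begin{lemma}
If $f$ is strategy-proof with range $Z$, then $f(P_N)$ depends only on $t_Z(P_N)$.
\end{lemma}

\begin{proof}
First let $n=2$, and define the option sets
\[
O_2(P)=\{f(P,Q):Q\in D\},\qquad O_1(Q)=\{f(P,Q):P\in D\}.
\]
Then $f(P,Q)$ is both the $Q$-best point of $O_2(P)$ and the $P$-best point of $O_1(Q)$. By Lemma 1, $t_Z(P)\in O_1(P)\cap O_2(P)$. By symmetry it suffices to prove that $O_2(P)$ depends only on $t_Z(P)$.\smallskip

\emph{Step 1: peaks in $Z$.} Let $P$ and $P'$ have the same peak $a\in Z$. We first show that $I(a,c)\cap Z\subseteq O_2(P)$ for every $c\in O_2(P)$. Given $u\in I(a,c)\cap Z$, choose $Q$ with peak $u$ and with $I(u,c)$ initial. Then $v=f(P,Q)\in I(u,c)$, so $u\in I(a,v)$ by (I2). Since $u\in O_1(Q)$, single-peakedness of $P$ forces $v=u$.

Now suppose that $O_2(P)\setminus O_2(P')$ is nonempty, and let $c$ be a $\leqslant_a$-minimal point of it. Then $c\neq a$. Let $u$ be $\leqslant_c$-minimal in $(I(a,c)\cap Z)\setminus\{c\}$, so that $I(c,u)\cap Z=\{c,u\}$. We have $u\in O_2(P)$, and hence $u\in O_2(P')$ by minimality of $c$. For $Q$ with peak $c$ and with $I(c,u)$ initial, we get $f(P,Q)=c$ and $f(P',Q)=u$. As $uPc$, this is a manipulation. Exchanging $P$ and $P'$, we conclude that $O_2(P)=O_2(P')$.

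The same holds for $O_1$. We may therefore write $y\in Z$, as an argument of $f$, $O_1$ or $O_2$, for any preference with peak $y$. Choosing one with $I(y,w)$ initial gives, for all $P,Q\in D$,
\begin{equation}\label{gate}
f(P,y)\in I(y,w)\ \text{ if }w\in O_2(P),\qquad f(y,Q)\in I(y,w)\ \text{ if }w\in O_1(Q).
\end{equation}

\emph{Step 2: arbitrary peaks.} Let $P$ have peak $p$, and let $a=t_Z(P)\in V(p)$. We show that $O_2(P)=O_2(a)$.

Let $c\in O_2(a)$ and $v=f(P,c)$. Since $a\in O_2(P)$ and $v\in O_1(c)$, \eqref{gate} gives $v\in I(a,c)$ and $c=f(a,c)\in I(a,v)$. By (I1), $c=v\in O_2(P)$.

Suppose next that $c\in O_2(P)\setminus O_2(a)$. Then $u=f(a,c)$ differs from $c=f(P,c)$, so $cPu$ and $u\notin I(p,c)$. Take a halfspace $H$ with $p,c\in H$ and $u\notin H$. By \eqref{gate}, $u\in I(c,w)$ for all $w\in O_2(a)$. Thus $H$ misses $O_2(a)$, and in particular $a\notin H$. By (V1) choose $b\in V(p)\cap H$. By \eqref{gate} again, $f(P,b)\in I(b,c)\subseteq H$, so the $P$-best point of $O_1(b)$ is not $a$. We have obtained
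\[
b\notin O_2(a)\qquad\text{and}\qquad a\notin O_1(b).
\]
Since $a,b\in V(p)$, double richness supplies $P^{ab}\in D$ ranking $a$ first and $b$ second in $Z$, and $P^{ba}\in D$ ranking $b$ first and $a$ second. From $a\notin O_1(b)$ we get $f(P^{ab},b)=b$. Hence $b\in O_2(P^{ab})$ and $f(P^{ab},P^{ba})=b$. From $b\notin O_2(a)$ we get $f(a,P^{ba})=a$. Hence $a\in O_1(P^{ba})$ and $f(P^{ab},P^{ba})=a$. This contradiction settles the case $n=2$.\smallskip

\emph{Step 3: more agents.} Let $n\geq3$, and assume the lemma for fewer agents and all ranges. Put $\varphi(Q,P)=f(Q,\dots,Q,P)$. Changing the first $n-1$ reports from $Q'$ to $Q$, one at a time, never worsens the outcome for $Q$. So $\varphi$ is strategy-proof, and its range is $Z$ by Lemma 1.

Fix $P_n$, and let $Z'$ be the range of the strategy-proof function $f(\cdot,P_n)$. By Lemma 1, $t_{Z'}(Q)=\varphi(Q,P_n)$, and this depends only on $t_Z(Q)$ by the two-agent case. By induction, $f(\cdot,P_n)$ depends only on the points $t_{Z'}(P_i)$, $i<n$, hence only on the points $t_Z(P_i)$, $i<n$. Fixing agent 1 instead gives the same conclusion for agent $n$.
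\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Necessity.} By Lemmas 1 and 2, $f=g\circ t_Z$ for a map $g:Z^N\to Z$ with $g(z,\dots,z)=z$. Give agent $i$ a preference with peak $x_i$ for which $I(x_i,g(y_i,x_{-i}))$ is initial. Strategy-proofness then yields
\begin{equation}\label{mon}
g(x_N)\in I(x_i,g(y_i,x_{-i}))\qquad(x_N\in Z^N,\ y_i\in Z).
\end{equation}
Let $H\in\Hs_Z$, $g(x_N)\in H$ and $N_H(x_N)\subseteq N_H(y_N)$. If $x_i\notin H$, then \eqref{mon} gives $g(y_i,x_{-i})\in H$. If $x_i\in H$, then $y_i\in H$ and $g(y_i,x_{-i})\in I(y_i,g(x_N))\subseteq H$. Changing all the reports in turn, we get $g(y_N)\in H$. Every coalition is of the form $N_H(x_N)$, so the families $F_H=\{N_H(x_N):g(x_N)\in H\}$ form a committee structure representing $g$.

Suppose that (W) fails for $p,a,H,G$ and agent $i$. Choose $S\notin F_H$ with $S\cup\{i\}\in F_H$, and $r,s\in Z\setminus G$ with $r\in H$ and $s\notin H$. Set $x_j=r$ for $j\in S$, and $x_j=s$ for the other $j\ne i$. Then
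\[
y=g(a,x_{-i})\in H\setminus G,\qquad z=g(s,x_{-i})\notin H.
\]
Since $y\in Z\setminus\{a\}$, we have $y\notin I(p,a)$. Since $p,z\notin H$, we have $y\notin I(p,z)$. Take $P\in D$ with peak $p$ for which $I(p,a)$ and $I(p,a)\cup I(p,z)$ are initial. Then $t_Z(P)=a$ and $zPy$, so agent $i$ can manipulate.\smallskip

\emph{Sufficiency.} A map represented by a committee structure satisfies $g(z,\dots,z)=z$, so $f$ has range $Z$. It also satisfies \eqref{mon}: if $H\in\Hs_Z$ contains $x_i$ and $g(y_i,x_{-i})$, then $N_H(x_N)\supseteq N_H(y_i,x_{-i})\in F_H$.

Suppose that agent $i$ has a preference $P$ with peak $p$ and $t_Z(P)=a$, and prefers $z=g(a',x_{-i})$ to $y=g(a,x_{-i})$. Then $y\notin I(p,z)$ and $y\neq a$. Choose halfspaces $H$ and $G$ with $y\in H$, $p,z\notin H$, $a\in G$ and $y\notin G$. By \eqref{mon}, $y\in I(a,z)$, so $a\in H$ and $z\notin G$. The points $y,z$ show that $H$ splits $Z\setminus G$ and that $i$ is essential in $F_H$. By (W), $\{i\}\in F_G$. Hence $y\in G$, a contradiction.
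\end{proof}

From now on $\mathcal X$ is median. The next lemma is the usual Helly argument for median spaces (compare Nehring, Puppe (2007)).

\begin{lemma}
If a committee structure $F$ on $Z$ satisfies (A1), then $g_F(x_N)$ exists for all $x_N\in X^N$, and it lies in a halfspace $H$ if and only if $N_H(x_N)\in F_H$.
\end{lemma}

\begin{proof}
Condition (A1) and the relation between $F_H$ and $F_{H^c}$ persist when $F$ is extended to all halfspaces. Say that $H$ wins if $N_H(x_N)\in F_H$. Exactly one of $H,H^c$ wins. If $H$ wins and $H\cap G=\emptyset$, then $G^c$ wins by (A1), so $G$ does not. By (M2) the winning halfspaces have a common point $v$, which lies in no other halfspace. Finally, $v=\bigwedge\{m\in\MX:v\leqslant m\}=g_F(x_N)$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
$(i)\Longrightarrow(iii)$ Take $g$ and $F$ from Theorem 2. Condition (W) does not involve $D$, so $g\circ t_Z$ is strategy-proof on all of $\SP^N$. We may thus assume $D=\SP$.\smallskip

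\emph{Step 1: (A1) and (A2).} Let $H\subseteq G$ be in $\Hs_Z$, and let $S\in F_H$. Place the members of $S$ in $Z\cap H$ and the others in $Z\setminus G$. The outcome is in $H$, hence in $G$, so $S\in F_G$. This proves (A1). By Lemma 3, $g=g_F$ on $Z^N$.

Let $V=V(p)$ be a gap, enumerated in any order as $a_1,\dots,a_k$. Some $P\in\SP$ has all the sets $I(p,a_1)\cup\dots\cup I(p,a_j)$ initial, and its ranking of $Z$ begins with $a_1,\dots,a_k$. By Lemma 1, $g(V^N)\subseteq V$. If $V=\{a,b\}$ and $H$ contains $a$ but not $b$, it follows that $S\in F_H$ exactly when $g$ selects $a$ at the profile with $S$ at $a$ and $N\setminus S$ at $b$. So all such $H$ have the same committee, whether or not $V$ is a bridge. In particular (A2) holds.\smallskip

\emph{Step 2: if the gap $V=V(p)$ is not a bridge, there is an agent $d$ with $F_H=\Delta_d$ for all $H\in\Hs_V$.}

Let $|V|\geq3$. By Step 1, applying $g$ to the tops of arbitrary linear orders on $V$ is strategy-proof and onto $V$. The Gibbard--Satterthwaite theorem says that such a function always selects the top of one fixed agent $d$. So $g(x_N)=x_d$ on $V^N$, as required.

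Let $V=\{a,b\}$. By Step 1 the committees $F_H$, $H\in\Hs_V$, have the same essential agents. Suppose that there are two of them, $i\neq j$. Call $G\in\Hs_Z$ \emph{light} if $\{i\},\{j\}\in F_G$. A halfspace and its complement cannot both be light, because $\{i\}\in F_G$ implies $N\setminus\{i\}\notin F_{G^c}$.

Let $\mathcal A$ be the set of halfspaces containing $a$ but neither $b$ nor $p$, and $\mathcal B$ the set of those containing $b$ but neither $a$ nor $p$. Both are nonempty by (V3). Take any $H\in\mathcal A$ and $H'\in\mathcal B$. For each $z\in Z$ the interval $I(p,z)$ contains $a$ or $b$, so $Z\subseteq H\cup H'$. If some $z\in Z$ lay in $H\cap H'$, then $H$ would split $Z\cap H'\supseteq\{z,b\}$, and (W) for $(p,a,H,(H')^c)$ would make $(H')^c$ light. Symmetrically, $H^c$ would be light. This is impossible, since $F_H=F_{(H')^c}$ by Step 1.

Hence $Z\cap H=Z\setminus H'$ for all $H\in\mathcal A$ and $H'\in\mathcal B$. Call this set $Z_a$, and put $Z_b=Z\setminus Z_a$. Each halfspace splitting $\{a,b\}$ is in $\mathcal A\cup\mathcal B$ or has its complement there, so its trace on $Z$ is $Z_a$ or $Z_b$.

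As $V$ is not a bridge, there are $r\in Z_a$, $s\in Z_b$ and a halfspace $L$ containing $r,s$ and missing $a$ or $b$. Its trace is neither $Z_a$ nor $Z_b$, so it misses both. Fix $H\in\mathcal A$ and $H'\in\mathcal B$. Since $H$ splits $\{r,s\}$, (W) for $(p,a,H,L^c)$ makes $L^c$ light. Now put $q=\mu(p,r,s)$. By (M1), $q\in L\setminus(H\cup H')$. Choose $a^*\in V(q)\cap I(q,r)$. Then $a^*\in L\setminus H'$, and so $a^*\in H$. Since $H$ splits $\{a,b\}\subseteq Z\setminus L$, (W) for $(q,a^*,H,L)$ makes $L$ light as well. This contradiction shows that there is only one essential agent.\smallskip

\emph{Step 3: (A3).} Let $V=V(p)$ and $d$ be as in Step 2, and let $a\in V$. We show that $y=g(a,x_{-d})$ equals $a$ for all reports $x_{-d}$ in $Z$. By (V3) take $b\in V$ and $H$ with $a\in H$ and $b,p\notin H$. Put $z=g(b,x_{-d})$. Since $F_H=\Delta_d$, we have $y\in H$ and $z\notin H$. If $y\ne a$, take $G$ with $a\in G$ and $y\notin G$. By \eqref{mon}, $z\notin G$, so $H$ splits $Z\setminus G$. Then (W) gives $\{d\}\in F_G$ and $y\in G$, a contradiction.

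If two gaps that are not bridges had different such agents, these agents could enforce two different outcomes at one profile. So a single agent $d$ satisfies $g(x_N)=x_d$ whenever $x_N\in Z^N$ and $x_d\in K$. This gives (A3) and the last assertion of the theorem. Uniqueness holds because $f$ determines $g_F$ on $Z^N$, and this restriction determines $F$ by Lemma 3.\medskip

$(iii)\Longrightarrow(i)$ By Theorem 2 and Lemma 3, it suffices to prove that $g_F(Z^N)\subseteq Z$ and that (W) holds.

Let $x_N\in Z^N$ and $p=g_F(x_N)$. Suppose that $V(p)=\{a,b\}$ is a bridge. By (V3) there are two halfspaces containing $a$ but not $b$, exactly one of which contains $p$. They have the same trace on $Z$ by (V4), and the same committee by (A2). This contradicts Lemma 3.

Suppose that $V(p)$ is a gap but not a bridge. Choose $a\in V(p)\cap I(p,x_d)$, then $b\in V(p)\setminus\{a\}$ and $H$ with $a\in H$ and $b,p\notin H$. Then $x_d\in H$ and $H\in\Hs_K$. By (A3), $p\in H$, a contradiction.

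So $V(p)$ is a singleton $\{a\}$. By Lemma 3 every halfspace containing $p$ meets $Z$, and therefore contains $a$ by (V1). Thus $p=a\in Z$.

Now let $p,a,H,G,i$ satisfy the hypotheses of (W). By (V2), $H$ splits $V(p)$. If $V(p)$ were a bridge $\{a,b\}$, then by (V4) $G^c$ would meet both $Z_a$ and $Z_b$, and so would contain $a$. Hence $V(p)\subseteq K$, $H\in\Hs_K$ and $i=d$. As $a\in G\cap K$, either $G\in\Hs_K$ or $K\subseteq G$. In the second case $G$ includes a member of $\Hs_K$ by (G2). In both cases (A3) and (A1) give $\{d\}\in F_G$.\medskip

$(iii)\Longrightarrow(ii)$ Take $g=g_F$, which is monotonically $\MX$-independent by Lemma 3. For $x_N\in Z^N$, every halfspace containing all the $x_i$ contains $g(x_N)$. This gives (a). Together with (A2) it gives (b), and together with (A3) it gives (c).\medskip

$(ii)\Longrightarrow(iii)$ For $H\in\Hs_Z$ put $F_H=\{N_H(x_N):x_N\in X^N,\ g(x_N)\in H\}$. By monotonic independence and (a), this is a committee structure, and $g(x_N)\in H$ exactly when $N_H(x_N)\in F_H$. Condition (A1) follows as in Step 1. Evaluating $g$ on $B^N$ for each bridge $B$, and on $K^N$, gives (A2) and (A3). Finally, (a) and monotonic independence show that $g(Z^N)$ lies in every halfspace including $Z$. By Lemma 3, $g=g_F$ on $Z^N$.
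\end{proof}

\section{Appendix B}

This appendix proves the Claims of Section 2. None of them involves preferences.

\begin{proof}[Proof of Claim 1]
Let $\sigma_x(y)$ be the set of halfspaces containing $y$ but not $x$. Then $z\leqslant_xy$ if and only if $\sigma_x(z)\subseteq\sigma_x(y)$, and $\sigma_x$ is injective because halfspaces separate points. This gives (I1). Under the hypotheses of (I2), a halfspace containing $u$ but not $x$ contains $y$, and hence $v$. This gives (I2).

It suffices to check (M1) for $\da m$. If two arguments lie below $m$, so does $u=\mu(x,y,z)$. Conversely, if $u\leqslant m$, distributivity above $u$ gives
\[
m=(m\vee x\vee y)\wedge(m\vee y\vee z)\wedge(m\vee x\vee z),
\]
and by irreducibility $m$ equals one of the three terms.

For (M2), let $H_1,\dots,H_k$ intersect pairwise, with $k\geq3$. By induction, for $j=1,2,3$ there is a point $x_j$ in all of them except possibly $H_j$. By (M1), $\mu(x_1,x_2,x_3)$ lies in all of them.
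\end{proof}

\begin{proof}[Proof of Claim 2]
For (V1), take a $\leqslant_p$-minimal point of $Z$ below $z$. For (V2), apply (V1) to $H^c$. Statement (V3) says that $a\notin I(p,b)$, which holds because $b$ is visible. For (V4), if $r\in Z_a$ then $a\in I(r,b)$, so $r\in H$. If $s\in Z_b$ then $b\in I(a,s)$, so $s\notin H$.
\end{proof}

\begin{proof}[Proof of Claim 3]
(G1) If $Z$ is convex and $a,b\in V(p)$, then $\mu(p,a,b)$ lies in $Z\cap I(p,a)\cap I(p,b)$, so $a=b$. Conversely, suppose that there is no gap, and let $p\in I(r,s)$ with $r,s\in Z$. Each halfspace containing $p$ meets $Z$, so by (V1) it contains the unique point of $V(p)$. That point is therefore $p$.

(G2) Suppose instead that $G^c$ meets every member of $\Hs_K$. Let $V(p)$ be a gap that is not a bridge. By (M2) there is $q\in G^c$ lying in all the members of $\Hs_K$ that contain $p$. By (V1) choose $c\in V(q)\setminus G$, and then $a\in V(p)\cap I(p,c)$. Take $b\in V(p)\setminus\{a\}$ and a halfspace $L$ with $a\in L$ and $b,p\notin L$.

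Then $c\in L$. Also $p\in L^c\in\Hs_K$, so $q\notin L$. By (V2), $L$ splits $V(q)$. Thus $V(q)$ is a gap, and it is a bridge because $c\notin K$. By (V4) its two sides are $Z\cap L\ni a$ and $Z\setminus L\ni b$. Hence $c\in I(a,b)\subseteq G$, a contradiction.
\end{proof}

\section{Appendix C}

\textbf{Related literature}\smallskip

\emph{Functions of peaks.} This line of work begins with Moulin (1980). Monotonic independence in semilattices and the meet formula used for $g_F$ come from Monjardet (1990), and the use of condition \eqref{mon} goes back to Danilov (1994). Savaglio, Vannucci (2022) prove that these properties are equivalent to strategy-proofness of aggregation rules in finite median join-semilattices. Our passage from \eqref{mon} to committees follows their argument. By Corollary 1, their theorem accounts for exactly the convex ranges.

Yu (2026) characterizes peak-only strategy-proof rules for choosing a real interval, and names the removal of the peak-only assumption as an open direction. The intervals of a finite chain, ordered by their endpoints, form a distributive lattice. So Theorem 1 settles the finite, strict-preference counterpart of that question, though not the continuous question itself.

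\emph{Attainable peaks.} Barber\`a, Sonnenschein, Zhou (1991) and Barber\`a, Gul, Stacchetti (1993) characterize onto functions on cubes and grids. Barber\`a, Mass\'o, Neme (1997) allow a feasible subset of a grid when peaks are feasible. Nehring, Puppe (2007) extend this to arbitrary finite systems of halfspaces: onto strategy-proof functions vote by issues, with committees satisfying an Intersection Property that keeps the outcome feasible. Our language of halfspaces and committees is taken from these papers. For $Z=X$ condition (W) is vacuous and Theorem 2 is their result. Step 1 of Lemma 2 is likewise known and is included for completeness.

Applied to a range $Z$, those results describe a function at the profiles whose peaks all lie in $Z$. They do not say whether or how it extends to the other profiles, and Example 1 shows that majority voting may not extend. Step 2 of Lemma 2 and condition (W) answer this question. Theorem 1 then replaces both (W) and the Intersection Property by (A1)--(A3).

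\emph{Unattainable peaks.} The closest predecessors are Barber\`a, Jackson (1994), who allow ranges with holes on the line, and Barber\`a, Mass\'o, Neme (2005), who allow arbitrary ranges in a Boolean cube. The second paper obtains voting by committees on the best elements of the range, and shows that with separable preferences constraints typically force a dictatorship. For strict preferences, finite chains and cubes with the separable domain are special cases of Theorem 1. Our theorem does not subsume the continuous results of the first paper or the results on additive preferences in the second.

\emph{Methods and analogies.} Option sets are a standard tool (Barber\`a, Peleg (1990)). Weymark (2008) develops from them a general method for proving dependence on tops in the range, a property usually obtained under some regularity condition on that range. Lemma 2 uses option sets and the familiar merging of agents, and needs no such condition. Rules that look past tops, like that of Example 2, are known on semi-single-peaked domains (Chatterji, Zeng (2022)). An agent who dictates on only part of the outcome space appears in Schummer, Vohra (2002), for onto rules on networks with cycles, and in Chatterji, Zeng (2023), for unanimous rules on hybrid domains. In those papers the dictated region comes from the network or from the preference domain. Here both the space and the domain admit majority voting, and the region is created by the range alone.

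\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barber\`a S., Gul F., Stacchetti E. (1993), Generalized median voter schemes and committees, \emph{J. Econ. Theory} 61, 262--289.

Barber\`a S., Jackson M. (1994), A characterization of strategy-proof social choice functions for economies with pure public goods, \emph{Soc. Choice Welf.} 11, 241--252.

Barber\`a S., Mass\'o J., Neme A. (1997), Voting under constraints, \emph{J. Econ. Theory} 76, 298--321.

Barber\`a S., Mass\'o J., Neme A. (2005), Voting by committees under constraints, \emph{J. Econ. Theory} 122, 185--205.

Barber\`a S., Peleg B. (1990), Strategy-proof voting schemes with continuous preferences, \emph{Soc. Choice Welf.} 7, 31--38.

Barber\`a S., Sonnenschein H., Zhou L. (1991), Voting by committees, \emph{Econometrica} 59, 595--609.

Chatterji S., Zeng H. (2022), A taxonomy of non-dictatorial unidimensional domains, arXiv:2201.00496.

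Chatterji S., Zeng H. (2023), Decomposability and strategy-proofness in multidimensional models, arXiv:2303.10889.

Danilov V. (1994), The structure of non-manipulable social choice rules on a tree, \emph{Math. Soc. Sci.} 27, 123--131.

Gibbard A. (1973), Manipulation of voting schemes: a general result, \emph{Econometrica} 41, 587--601.

Janowitz M. (1984), On the semilattice of weak orders of a set, \emph{Math. Soc. Sci.} 8, 229--239.

Monjardet B. (1990), Arrowian characterizations of latticial federation consensus functions, \emph{Math. Soc. Sci.} 20, 51--71.

Moulin H. (1980), On strategy-proofness and single peakedness, \emph{Public Choice} 35, 437--455.

Nehring K., Puppe C. (2007), The structure of strategy-proof social choice. Part I: General characterization and possibility results on median spaces, \emph{J. Econ. Theory} 135, 269--305.

Satterthwaite M. (1975), Strategy-proofness and Arrow's conditions, \emph{J. Econ. Theory} 10, 187--217.

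Savaglio E., Vannucci S. (2022), Strategy-proof aggregation rules in median semilattices with applications to preference aggregation, arXiv:2208.12732.

Schummer J., Vohra R. (2002), Strategy-proof location on a network, \emph{J. Econ. Theory} 104, 405--428.

Weymark J. (2008), Strategy-proofness and the tops-only property, \emph{J. Public Econ. Theory} 10, 7--26.

Yu H. (2026), Strategy-proof interval aggregation, arXiv:2610.08435.
\par\endgroup

\end{document}
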